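# A Nested Mixture Approach to Model Selection over All Splits of the Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catoni's progressive mixture competes, in mean Kullback risk, with estimators trained on one subsample whose size is fixed beforehand. We construct a single mixture that competes with every estimator at every training size. It achieves any system of penalties satisfying a nested form of the Kraft inequality, and Catoni's theorem is the case of one training size. In particular, with a sample of size $N$, an estimator of prior weight $\pi$ that leaves out $h$ points is matched up to $h^{-1}\log\frac{N}{h\pi}+\frac1N$.

These penalties are optimal among all procedures. For independent or exchangeable samples, the nested inequality is necessary up to a second order term, so the extra $\log(N/h)$ is needed with its constant one. For stationary samples it is exactly necessary, provided that each estimator uses at least one observation.

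As an application, we remove the first order loss due to sample splitting, without knowing the learning curves of the estimators, and we determine the order of the remaining loss.

*Key words and phrases.* Model selection, progressive mixture, sample splitting, Kraft inequality, mean Kullback risk.

## 1. Introduction

This paper deals with the choice of the split in model selection by mixtures. Suppose that $N-1$ observations are available to estimate the law of one more. Let $Q_m^K$ be the $m$th estimator of a countable family, computed from $K-1$ of them, and let $R$ be the mean Kullback risk. Catoni [4, Theorem 2.1] proved that for each $K$ and each prior $\pi$, the progressive mixture has risk at most

$$\inf_m\Big\{R(Q_m^K)+\frac1{N-K+1}\log\frac1{\pi(m)}\Big\}\tag{1}$$

under every exchangeable law. The method also goes back to Barron [1], and was developed independently by Yang and Barron [15] and Yang [14].

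The integer $K$ has to be fixed in advance, although its best value depends on the unknown best model. A small model calls for a long test set, and a large model should be trained on nearly all the data. Our main result moves $K$ inside the infimum. One of its consequences is that, for any prior $\pi$ on the pairs $(m,K)$, a single estimator has risk at most

$$\inf_{m,K}\Big\{R(Q_m^K)+\frac1{N-K+1}\log\frac{N}{(N-K+1)\,\pi(m,K)}\Big\}+\frac1N .\tag{2}$$

The general statement, Theorem 2.1, contains both (1) and (2). Sections 4 and 5 show that it describes essentially all the penalties that any procedure can guarantee.

Later work has extended (1) in other directions. Juditsky, Rigollet and Tsybakov [9] treat other losses, and Lecué [10] proves lower bounds for a fixed dictionary. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [6] obtain optimal high probability bounds for a fixed dictionary containing the true density, and quote (1) as the optimal guarantee in expectation. Applying such results to estimators again requires a split. Aggregated hold-out [12] averages over several splits of a common size. Refitting the estimators after each observation, as in [14], gives a bound in terms of their risks averaged over the sample sizes. We know of no earlier bound such as (2), and of no lower bound for adaptation to the split.

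Several ingredients are borrowed. The telescoping product of Bayesian predictors is that of [1, 4, 15]. Its use on shifted windows of a stationary process appears in Han, Jana and Wu [7] and Han, Jiang and Wu [8], so we do not claim the passage from exchangeability to stationarity as new. Induction on averages over shorter and shorter final segments recalls the last iterate analysis of Shamir and Zhang [13]. The penalties of Section 3 have the form of the weighted entropy bounds of multi-scale online learning [3, 5]. A logarithmic price for adaptation is familiar in functional estimation from Lepski [11] and Brown and Low [2].

The new step in the construction shortens a sequence of predictors by one term without increasing their average risk. Estimators trained on more data can then join the mixture, while those already in it keep the benefit of their whole test set.

## 2. A nested mixture estimator for all splits of the sample

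Let $\mu$ be a probability measure on a measurable space $(\mathcal X,\mathcal B)$. Let $N\ge2$, and let $P$ be the law of $X_1^N=(X_1,\dots,X_N)$. We observe $X_1^{N-1}$ and estimate the conditional law of $X_N$, which reverses the indexing of [4]. We call $P$ *stationary* if $X_1^{N-1}$ and $X_2^N$ have the same law. Any two windows of equal length then have the same law. Exchangeable laws are stationary.

An *estimator of order* $k\in\{0,\dots,N-1\}$ is a jointly measurable function $q(x\mid x_1^k)\in[0,\infty]$ such that $\int q(x\mid x_1^k)\mu(dx)=1$ for every $x_1^k$. We use the convention $0\cdot\infty=0$ and write

$$q[n]=q(x_n\mid x_{n-k}^{n-1}),\qquad k<n\le N .$$

With $H$ denoting the Kullback divergence, the risk of $q$ is

$$R_P(q)=E_P\,H\big(P(X_N\in\cdot\mid X_1^{N-1}),\ q(\cdot\mid X_{N-k}^{N-1})\,\mu\big)\in[0,\infty].$$

Equivalently, and without reference to conditional laws, it is $H(P,P')$, where $P'$ draws $X_1^{N-1}$ from $P$ and then $X_N$ from $q$. The risk is convex in $q$. We regard an estimator of order $k$ as one of any higher order by letting it ignore the oldest observations. This does not change its risk.

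Let $(q_j)_{j\in J}$ be a nonempty countable family of estimators, where $q_j$ has order $N-h_j$ and $1\le h_j\le N$. We call $h_j$ the *hold-out* of $q_j$. For $Q_m^K$ it equals $N-K+1$. Put $J_t=\{j:h_j=t\}$ and $\bar h=\max_jh_j$.

Given real numbers $r=(r_j)_{j\in J}$, the desired penalties, define by backward induction

$$Z_{\bar h+1}=0,\qquad Z_t=\Big(Z_{t+1}^{\,t}+\sum_{j\in J_t}e^{-tr_j}\Big)^{1/t},\qquad Z(r)=Z_1 .\tag{3}$$

We call $Z(r)\le1$ the *nested Kraft inequality*. The sequence $Z_t$ is nonincreasing in $t$. The number $Z(r)$ is nonincreasing in each $r_j$, and it is the supremum of its values over the finite subfamilies of $J$.

Assume that $Z(r)<\infty$. For $t=\bar h,\bar h-1,\dots,1$ we construct $t$ estimators $p_{t,n}$, $N-t<n\le N$, where $p_{t,n}$ has order $n-1$. Each level consists of two steps.

*Shortening.* If $t<\bar h$, put

$$\bar p_{t,n}=\frac{N-n+1}{t+1}\,p_{t+1,n-1}+\frac{n-N+t}{t+1}\,p_{t+1,n},\qquad N-t<n\le N .\tag{4}$$

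This convex combination is an estimator of order $n-1$.

*Mixing.* For $N-t\le n\le N$, put

$$W_{t,n}(x_1^n)=Z_{t+1}^{\,t}\prod_{k=N-t+1}^n\bar p_{t,k}[k]+\sum_{j\in J_t}e^{-tr_j}\prod_{k=N-t+1}^nq_j[k],\tag{5}$$

omitting the first term when $t=\bar h$. Then $W_{t,N-t}=Z_t^t$, and $\int W_{t,n}\,\mu(dx_n)=W_{t,n-1}$ for $n>N-t$. Set

$$p_{t,n}(x_n\mid x_1^{n-1})=\frac{W_{t,n}(x_1^n)}{W_{t,n-1}(x_1^{n-1})}$$

when the denominator is positive and finite, and $p_{t,n}=1$ otherwise.

The *nested mixture estimator* is $\hat q_r=p_{1,N}$.

**Theorem 2.1.** *For every stationary law $P$, and in particular for every exchangeable law,*

$$R_P(\hat q_r)\le\inf_{j\in J}\big\{R_P(q_j)+r_j\big\}+\log Z(r).$$

*Remark 2.1.* If all the hold-outs equal $h$ and $r_j=h^{-1}\log(1/\pi(j))$, then $Z(r)=1$. The theorem then gives exactly (1).

*Remark 2.2.* For exchangeable laws, the order of an estimator may be raised by ignoring the newest observations instead of the oldest. This also preserves the risk, so the proof is unchanged. Each $q_j$ is then trained only once, on $X_1^{N-h_j}$. With a single hold-out, this version is Catoni's estimator wherever the denominators are positive and finite.

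The proof rests on the following comparison, which needs no integrability assumption.

**Lemma 2.1.** *Let $P$ be stationary and let $w>0$. For $N-t<n\le N$, let $a_n$ and $p_n$ be estimators of order $n-1$. If $\prod_np_n[n]\ge w\prod_na_n[n]$ holds $\mu^{\otimes N}$-almost everywhere, then*

$$\sum_nR_P(p_n)\le\sum_nR_P(a_n)+\log\frac1w .$$

*Proof.* We may assume that every $R_P(a_n)$ is finite. Let $P^{(k)}$ be the law of a window of length $k$. Then $P$ has a density $f$ with respect to $P^{(N-1)}\otimes\mu$. Projecting on the last $k$ coordinates gives $P^{(k)}\ll P^{(k-1)}\otimes\mu$ for each $k$. Hence $P\ll\mu^{\otimes N}$, and the hypothesis holds $P$-almost surely.

The variable $\log(f/a_n[N])$ is integrable with mean $R_P(a_n)$. The variable $\log(f/p_n[N])$ has an integrable negative part and mean $R_P(p_n)$. So $\log(a_n[N]/p_n[N])$ has an integrable negative part and mean $R_P(p_n)-R_P(a_n)$. By stationarity it has the same law as $\log(a_n[n]/p_n[n])$. The sum over $n$ of these last variables is at most $\log(1/w)$ almost surely. Taking expectations gives the result. ∎

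*Proof of Theorem 2.1.* Let

$$\Phi_t=\frac1t\sum_{n=N-t+1}^NR_P(p_{t,n}).$$

Let $t<\bar h$. Across the $t$ combinations (4), each $p_{t+1,n}$ with $N-t\le n\le N$ receives the total weight

$$\frac{n-N+t}{t+1}+\frac{N-n}{t+1}=\frac t{t+1}.$$

This includes the two extreme values of $n$, where the missing term is zero. Convexity of the risk therefore gives

$$\frac1t\sum_{n=N-t+1}^NR_P(\bar p_{t,n})\le\Phi_{t+1}.\tag{6}$$

For every $t\le\bar h$, the functions $W_{t,n}$ are integrable, hence finite almost everywhere. They are all positive wherever $W_{t,N}$ is positive, and there the product of the $p_{t,n}[n]$ telescopes. Thus, almost everywhere,

$$\prod_{n=N-t+1}^Np_{t,n}[n]\ge\frac{W_{t,N}}{Z_t^t}.$$

We bound $W_{t,N}$ from below by a single term of (5) and apply Lemma 2.1. The term of index $j\in J_t$ gives

$$\Phi_t-\log Z_t\le R_P(q_j)+r_j .\tag{7}$$

For $t<\bar h$, the first term gives, together with (6),

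$$\Phi_t-\log Z_t\le\Phi_{t+1}-\log Z_{t+1}.\tag{8}$$

Fix $j$. Apply (8) for $t=1,\dots,h_j-1$, and then (7) for $t=h_j$. Since $\Phi_1=R_P(\hat q_r)$, the theorem follows. ∎

## 3. Explicit penalties

The recursion (3) has a convenient family of solutions. Take positive weights $b_j$ such that $T=\sum_jb_j/h_j$ is finite, and let

$$r_j=\frac1{h_j}\log\frac1{b_j}+T .\tag{9}$$

Put $T_t=\sum_{j:h_j\ge t}b_j/h_j$. We claim that $Z_t\le e^{T_t-T}$ for all $t$. This is clear for $t=\bar h+1$. If it holds for $t+1$, then, because $T_{t+1}\ge0$,

$$Z_t^t\le e^{-tT}\Big(e^{tT_{t+1}}+\sum_{j\in J_t}b_j\Big)\le e^{t(T_{t+1}-T)}\Big(1+\sum_{j\in J_t}b_j\Big)\le e^{t(T_t-T)} .$$

As $T_1=T$, we obtain the following.

**Proposition 3.1.** *The penalties (9) satisfy $Z(r)\le1$.*

Now let $J$ be the support of a prior $\pi$ on the pairs $(m,K)$, and take $b_{m,K}=\pi(m,K)(N-K+1)/N$. Then $T=1/N$, and Theorem 2.1 gives the bound announced in the introduction.

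**Theorem 3.1.** *Let $Q_m^K$, $m\in\mathbb N$, $1\le K\le N$, be arbitrary estimators of order $K-1$, and let $\pi$ be a probability on the pairs $(m,K)$. There is a nested mixture estimator whose risk is at most (2) under every stationary law.*

*Remark 3.1.* Given a prior $\pi(m)$ on the models alone, take $\pi(m,K)$ proportional to $\pi(m)/(N-K+1)$. The risk is then at most

$$\inf_{m,K}\Big\{R_P(Q_m^K)+\frac{\log(1/\pi(m))+\log(N\log(eN))}{N-K+1}\Big\}+\frac1N .$$

A sparser prior on $K$ avoids the term $\log N$ for long test sets. Section 6 uses such a choice.

## 4. Optimality for independent and exchangeable samples

Fix $N$, $J$ and the hold-outs $(h_j)$. We call $r\in[0,\infty)^J$ *attainable* for a class of laws if, for every space $(\mathcal X,\mathcal B,\mu)$ and every family $(q_j)$ with these hold-outs, some estimator $\hat q$ of order $N-1$ satisfies

$$R_P(\hat q)\le R_P(q_j)+r_j\qquad\text{for all }j\text{ and all }P\text{ in the class.}$$

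The estimator $\hat q$ may depend on the family in any way, and need not be a mixture. Attainability passes to subfamilies, since the missing estimators can be chosen arbitrarily.

By Theorem 2.1, the nested Kraft inequality is sufficient for attainability. It is nearly necessary even for independent and identically distributed (i.i.d.) samples, and hence for exchangeable ones.

**Theorem 4.1.** *If $r$ is attainable for i.i.d. samples, then $Z(r')\le1$, where*

$$r'_j=r_j+\frac{3\log(2+h_jr_j)+13}{h_j}.$$

*Remark 4.1.* Whatever penalties another procedure guarantees for i.i.d. samples, the nested mixture $\hat q_{r'}$ thus guarantees $r'$ for all stationary samples. The ratio $r'_j/r_j$ tends to one as $h_jr_j\to\infty$, uniformly in $N$ and in the rest of the family.

We first prove a Bayesian lower bound. For a distribution $\nu$ on $\mathcal X$, write $R_\nu$ for $R_{\nu^{\otimes N}}$. Put

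$$\varphi(y)=y-3\log(2+y)-5,\qquad y\ge0 .$$

**Proposition 4.1.** *Let $J$ be finite, let $\lambda$ be a probability on $J$ with positive entries, and put $y_j=\log(1/\lambda_j)$. There exist a finite probability space $(\mathcal X,\mu)$, estimators $q_j$ with hold-outs $h_j$, and finitely supported priors $\Pi_j$ on the distributions on $\mathcal X$, such that every estimator $\hat q$ satisfies*

$$\sum_j\lambda_j\int\big(R_\nu(\hat q)-R_\nu(q_j)\big)\,\Pi_j(d\nu)\ge\sum_j\frac{\lambda_j}{h_j}\,\varphi(y_j).\tag{10}$$

*Moreover, $R_\nu(q_j)<\infty$ and $H(\nu,\mu)\le y_j/h_j$ for every $\nu$ in the support of $\Pi_j$.*

*Proof.* Put

$$\epsilon_j=\frac1{2+y_j},\qquad g_j=\frac{(y_j+2\log\epsilon_j)_+}{h_j},\qquad\beta_j=e^{-g_j},\qquad M_j=\big\lceil\epsilon_j\,\beta_j^{-(N-h_j)}\big\rceil .$$

Then $g_j\le y_j/h_j$, $\ \epsilon_jg_j\le1/h_j$ and $1-\beta_j\le g_j$.

An observation is an array of bits $x(j,\theta)$, with $j\in J$ and $1\le\theta\le M_j$. Under $\mu$ the bits are independent, and $x(j,\theta)=1$ with probability $\beta_j$. We take $\mathcal X$ to be the support of $\mu$.

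Let $\mu_{j,\theta}$ be $\mu$ conditioned on $x(j,\theta)=1$. Its density is $x(j,\theta)/\beta_j$, so $H(\mu_{j,\theta},\mu)=g_j$. The prior $\Pi_j$ puts mass $\epsilon_j$ on $\mu$ and mass $(1-\epsilon_j)/M_j$ on each $\mu_{j,\theta}$.

*The estimators.* Say that $\theta$ survives if the bit $(j,\theta)$ equals one in all the $N-h_j$ observations given to $q_j$. If exactly one $\theta$ survives, $q_j$ returns $(1-\epsilon_j)\mu_{j,\theta}+\epsilon_j\mu$. Otherwise it returns $\mu$.

Under $\mu_{j,\theta}$, the index $\theta$ survives. Another index survives with probability at most $(M_j-1)\beta_j^{N-h_j}\le\epsilon_j$, and the divergence is then $g_j$. If no other index survives, the divergence is at most $\epsilon_jg_j$ by convexity. Hence $R_{\mu_{j,\theta}}(q_j)\le2\epsilon_jg_j$.

The density returned by $q_j$ is always at least one, except possibly on a set of $\mu$-measure $1-\beta_j$ where it equals $\epsilon_j$. Hence $R_\mu(q_j)\le g_j\log(1/\epsilon_j)$. Altogether,

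$$\int R_\nu(q_j)\,\Pi_j(d\nu)\le\frac{2+\log(2+y_j)}{h_j}.\tag{11}$$

*The risk of $\hat q$.* Let $E$ denote expectation under $\mu^{\otimes N}$. Under the prior $\sum_j\lambda_j\Pi_j$, the density of $X_1^n$ is

$$F_n=\bar\epsilon+\sum_{j,\theta}\frac{\lambda_j(1-\epsilon_j)}{M_j}\prod_{k=1}^n\frac{X_k(j,\theta)}{\beta_j},\qquad\text{where }\ \bar\epsilon=\sum_j\lambda_j\epsilon_j .$$

Consequently

$$\sum_j\lambda_j\int R_\nu(\hat q)\,\Pi_j(d\nu)=\sum_j\lambda_j(1-\epsilon_j)g_j-E\big(F_N\log\hat q[N]\big).\tag{12}$$

The ratio $F_N/F_{N-1}$ is the conditional density of $X_N$ under this mixture. Nonnegativity of the divergence and the inequality $\log u\le u-1$ give

$$E\big(F_N\log\hat q[N]\big)\le E\Big(F_N\log\frac{F_N}{F_{N-1}}\Big)\le E\,\frac{(F_N-F_{N-1})^2}{F_{N-1}} .\tag{13}$$

Write $F_{N-1}=\bar\epsilon+\sum_{j,\theta}w_j\xi_{j,\theta}$, where

$$\xi_{j,\theta}=\prod_{k<N}X_k(j,\theta),\qquad w_j=\frac{\lambda_j(1-\epsilon_j)}{M_j\beta_j^{N-1}} .$$

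The $\xi_{j,\theta}$ are independent Bernoulli variables, and $\sum_\theta w_jE\xi_{j,\theta}\le\lambda_j$. If $g_j=0$, the bits of index $j$ are constant. If $g_j>0$, then $e^{g_jh_j}=\epsilon_j^2/\lambda_j$, so that

$$w_j\le\frac{w_j}{\beta_j}\le\frac{\lambda_j}{M_j\beta_j^N}\le\frac{\lambda_je^{g_jh_j}}{\epsilon_j}=\epsilon_j .\tag{14}$$

It follows that $\operatorname{Var}F_{N-1}\le\sum_j\lambda_j\epsilon_j=\bar\epsilon$. Since $F_{N-1}\ge\bar\epsilon$ and $EF_{N-1}=1$,

$$E\frac1{F_{N-1}}=1+E\frac{(F_{N-1}-1)^2}{F_{N-1}}\le2 .$$

The function $1/F_{N-1}$ is nonincreasing in each of the independent variables $\xi_{j,\theta}$. Therefore

$$E\frac{\xi_{j,\theta}}{F_{N-1}}\le E\xi_{j,\theta}\;E\frac1{F_{N-1}}\le2E\xi_{j,\theta}.$$

The bits of $X_N$ are independent, so (14) also gives

$$E\big((F_N-F_{N-1})^2\mid X_1^{N-1}\big)=\sum_{j,\theta}w_j^2\,\xi_{j,\theta}\,\frac{1-\beta_j}{\beta_j}\le\sum_{j,\theta}\epsilon_jg_j\,w_j\,\xi_{j,\theta}.$$

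The right side of (13) is thus at most $2\sum_j\lambda_j\epsilon_jg_j$. Hence (12) is at least

$$\sum_j\lambda_j(g_j-3\epsilon_jg_j)\ge\sum_j\frac{\lambda_j}{h_j}\big(y_j-2\log(2+y_j)-3\big).$$

Subtracting the $\lambda$-average of (11) proves (10). ∎

*Proof of Theorem 4.1.* It suffices to treat a finite $J$. Put $v_j=h_jr_j$ and $\kappa_j=3\log(2+v_j)+13$, so that $h_jr_j'=v_j+\kappa_j$. Since $\kappa_j/(2+v_j)\le3/e+13/2<8$ and $3\log9<7$,

$$\varphi(h_jr'_j)=v_j+8-3\log\Big(1+\frac{\kappa_j}{2+v_j}\Big)\ge v_j+1 .\tag{15}$$

Choose the real number $\rho$ for which the weights $\lambda_j=e^{-h_j(r'_j-\rho)}$ sum to one. Then $y_j=h_jr'_j-h_j\rho\ge0$. Attainability and Proposition 4.1 imply

$$\sum_j\frac{\lambda_j}{h_j}\big(\varphi(y_j)-v_j\big)\le0 .\tag{16}$$

The function $\varphi$ increases on $[1,\infty)$, and $h_jr_j'\ge13$. If $\rho$ were negative, (15) would make every term of (16) positive. Hence $\rho\ge0$.

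As $\varphi'\le1$, (15) now gives $\varphi(y_j)\ge v_j+1-h_j\rho$. Inserting this in (16) yields $\sum_j\lambda_j/h_j\le\rho$. Therefore

$$r'_j=\frac1{h_j}\log\frac1{\lambda_j}+\rho\ \ge\ \frac1{h_j}\log\frac1{\lambda_j}+\sum_i\frac{\lambda_i}{h_i}.$$

Proposition 3.1 with $b=\lambda$, and the monotonicity of $Z$, show that $Z(r')\le1$. ∎

We can now read off the price of not knowing the split. Consider one estimator with hold-out $h_0\ge N/2$ and penalty $B/N$, together with $M$ estimators with hold-out $h\le h_0$ and penalty $s$. Suppose that these penalties are attainable for i.i.d. samples.

Theorem 4.1 enlarges them to $r'_0$ and $s'$, where $r_0'\le B'/N$ with $B'=B+6\log(2+B)+26$. The recursion (3) for the enlarged penalties gives

$$Me^{-hs'}+e^{-hr'_0}\le Z_h^h\le1 .$$

So $Me^{-hs'}\le hr_0'\le B'h/N$, which proves the following.

**Corollary 4.1.** *In this situation,*

$$hs+3\log(2+hs)\ \ge\ \log M+\log\frac Nh-13-\log B' .$$

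Thus a procedure that keeps a penalty of order $1/N$ for even one estimator with a long test set must pay the term $h^{-1}\log(N/h)$ of (2), to first order, for the short test sets.

## 5. The exact converse for stationary samples

Over the whole class of laws covered by Theorem 2.1, no second order correction is needed.

**Theorem 5.1.** *Assume that $h_j\le N-1$ for all $j$. Then $r$ is attainable for stationary laws if and only if $Z(r)\le1$.*

*Proof.* Sufficiency is Theorem 2.1. For necessity we may assume that $J$ is finite. Identify $J$ with a subset of $G=\mathbb Z/A\mathbb Z$, where $A$ is a large integer.

*The prior.* For $1\le t\le\bar h$, define a probability $\sigma_t$ on $J_t\cup\{*\}$ by

$$\sigma_t(j)=\frac{e^{-tr_j}}{Z_t^t},\qquad\sigma_t(*)=\Big(\frac{Z_{t+1}}{Z_t}\Big)^t .$$

Draw independent variables $S_t$ with laws $\sigma_t$. Let $\tau$ be the least $t$ with $S_t\ne*$, which exists because $\sigma_{\bar h}(*)=0$. Put $I=S_\tau$, so that $\tau=h_I$. By telescoping,

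$$\sum_{t\le\tau}\frac1t\log\frac1{\sigma_t(S_t)}=\sum_{t<\tau}\log\frac{Z_t}{Z_{t+1}}+r_I+\log Z_\tau=r_I+\log Z(r).\tag{17}$$

*The sample.* Given $(S_t)$, perform the following independently for each $t$. Draw $U_t$ uniformly from $\{N-t+1,\dots,N\}$. If $S_t=*$, draw $(Y_{t,n})_{1\le n\le N}$ uniformly from $G^N$. Otherwise draw it uniformly from the solutions of

$$Y_{t,U_t}-Y_{t,\,U_t-(N-t)}=S_t .\tag{18}$$

The two indices in (18) are distinct because $t\le N-1$. The observation at time $n$ is

$$X_n=\big((n-U_t)\bmod t,\ Y_{t,n}\big)_{1\le t\le\bar h}.$$

We call the first entry of each pair its clock.

Given $(S_t)$, this sample is stationary. To see it, fix $t$ and consider either of the windows $X_1^{N-1}$ and $X_2^N$. The clock starts at a uniform value. If $S_t\ne*$ and the clock shows zero at one of the last $t-1$ positions of the window, the $Y$'s in the window are uniform subject to (18) at that position. In every other case they are uniform, because (18) is either absent or involves the omitted variable. This description is the same for both windows. Hence $P_j$, the law of $X_1^N$ given $I=j$, is stationary.

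*The conditional laws.* Suppose for a moment that the $S_t$ are independent with arbitrary laws $\alpha_t$ on $J_t\cup\{*\}$. Given $X_1^{N-1}$, the clocks of $X_N$ are determined by $X_{N-1}$, and the $Y_{t,N}$ are independent. If $U_t\neq N$, then $Y_{t,N}$ is uniform. If $U_t=N$, the past carries no information on $S_t$, and $Y_{t,N}-Y_{t,t}$ has the law

$$m_{\alpha_t}(d)=\alpha_t(d)+\frac{\alpha_t(*)}A,\qquad d\in G,$$

where $\alpha_t(d)=0$ for $d\notin J_t$.

Conditioning on $I=j$ corresponds to $\alpha_t=\delta_*$ for $t<h_j$, to $\alpha_{h_j}=\delta_j$, and to $\alpha_t=\sigma_t$ for $t>h_j$. As $m_{\delta_*}$ is uniform, the conditional law of $X_N$ under $P_j$ depends only on $X_{h_j}^{N-1}$. It therefore defines an estimator $q_j$ of order $N-h_j$, with respect to the uniform measure, and $R_{P_j}(q_j)=0$.

Let $\bar q$ be the conditional density of $X_N$ without conditioning on $I$. It corresponds to $\alpha_t=\sigma_t$ for all $t$.

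*The bound.* Suppose that $\hat q$ attains $r$ for the family $(q_j)$. Since $U_t=N$ with probability $1/t$, independently of $(S_t)$,

$$E\,r_I\ \ge\ E\log\frac{q_I[N]}{\hat q[N]}\ \ge\ E\log\frac{q_I[N]}{\bar q[N]}\ =\ E\sum_{t\le\tau}\frac1t\,H\big(m_{\delta_{S_t}},m_{\sigma_t}\big).\tag{19}$$

Let $s$ satisfy $\sigma_t(s)>0$. If $s\in J_t$, then

$$H(m_{\delta_s},m_{\sigma_t})=-\log\big(\sigma_t(s)+\sigma_t(*)/A\big).$$

If $s=*$, then

$$H(m_{\delta_*},m_{\sigma_t})=-\frac1A\sum_{d\in G}\log\big(A\sigma_t(d)+\sigma_t(*)\big).$$

In the last sum, all but $|J_t|$ terms equal $\log\sigma_t(*)$, and the others are $O(\log A)$. In both cases the divergence tends to $\log(1/\sigma_t(s))$ as $A\to\infty$.

The law of $(S_t)$ does not depend on $A$. Passing to the limit in (19) and using (17), we get $E\,r_I\ge E\,r_I+\log Z(r)$. ∎

## 6. Recovering the risk of the full sample

Let $Q_m^K$ again be estimators of order $K-1$, and let $\pi$ be a prior on the models with positive entries. Many estimators satisfy a learning curve bound

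$$R_P(Q_m^K)\le a+\frac cK,\qquad1\le K\le N,\tag{20}$$

as in [4, Sections 8 and 10]. Here $a\in\mathbb R$ and $c\ge0$ may depend on $m$ and $P$, and we do not assume that they are known.

Under (20), the bound (1) has the remainder

$$\frac cK+\frac{\log(1/\pi(m))}{N-K+1}\ \ge\ \frac{\big(\sqrt c+\sqrt{\log(1/\pi(m))}\big)^2}{N+1}.\tag{21}$$

The right side is the minimum over real $K\in(0,N+1)$, and approaching it requires a split tuned to $m$ and $c$. For any fixed $K$, one of the two coefficients on the left is at least $2/(N+1)$. We now obtain the tuned value, to first order, for all $m$ and $c$ at once.

For each $m$ and each integer $u\ge1$, put

$$\ell_{m,u}=\log\frac{(1+u)^3}{\pi(m)},\qquad h_{m,u}=\Big\lceil\frac{N\sqrt{\ell_{m,u}}}{u+\sqrt{\ell_{m,u}}}\Big\rceil,\qquad b_{m,u}=e^{-\ell_{m,u}} .$$

Let $q_{m,u}=Q_m^K$ with $K=N-h_{m,u}+1$. Since $\ell_{m,u}>1$,

$$T=\sum_{m,u}\frac{b_{m,u}}{h_{m,u}}\le\frac1N\sum_{m,u}\frac{\pi(m)}{(1+u)^2}\le\frac1N .$$

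Suppose that (20) holds for $m$. Take $u=\lfloor\sqrt c\rfloor+1$ and write $\ell=\ell_{m,u}$. Then $c\le u^2$ and $K\ge Nu/(u+\sqrt\ell)$, so

$$\frac cK+\frac\ell{h_{m,u}}\le\frac{u(u+\sqrt\ell)}N+\frac{\sqrt\ell\,(u+\sqrt\ell)}N=\frac{(u+\sqrt\ell)^2}N .$$

Theorem 2.1 and Proposition 3.1 now give the following result.

**Theorem 6.1.** *There is a nested mixture estimator $\hat q$, depending only on $\pi$ and $(Q_m^K)$, such that for every stationary $P$ and every $(m,a,c)$ satisfying (20),*

$$R_P(\hat q)\le a+\frac{\big(\sqrt c+1+\sqrt L\,\big)^2+1}N,\qquad\text{where }\ L=\log\frac1{\pi(m)}+3\log(2+\sqrt c).$$

*Remark 6.1.* For exchangeable $P$, the histogram estimator of [4, Section 8] on $d+1$ cells satisfies (20) with $c=d$, where $a$ is the least risk of a fixed histogram on those cells. Take one subdivision for each $d\ge0$, with prior weight $1/((d+1)(d+2))$. Theorem 6.1 gives, simultaneously for all $d$, the remainder

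$$\frac{d+O\big(\sqrt{(d+1)\log(d+2)}\big)}N .$$

The coefficient of $d/N$ is one, as for the histogram trained on the whole sample. In [4, Proposition 8.1] it is at least two. In (1) it tends to one only when $N-K=o(N)$, and the bound then loses the order $1/N$ for small $d$.

When $L\le c$, Theorem 6.1 exceeds the full sample bound $a+c/N$ by a term of order $\sqrt{cL}/N$. This order cannot be improved, including the contribution of $\log c$ to $L$.

**Proposition 6.1.** *Let $M\ge1$ be an integer, let $B,\psi\ge0$ and $4\le c\le N^2$, and assume that $y=\log(M\sqrt c)\le c$. Put $(c_0,\psi_0)=(1,B)$, and $(c_m,\psi_m)=(c,\psi)$ for $1\le m\le M$.*

*Suppose that every family $(Q_m^K)_{0\le m\le M,\,1\le K\le N}$ admits an estimator $\hat q$ with the following property: for every i.i.d. law $P$, every $m$ and every real $a$, the bound (20) with constant $c_m$ implies $R_P(\hat q)\le a+(c_m+\psi_m)/N$. Then*

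$$\psi\ge\sqrt c\,\Big(\sqrt{\log(M\sqrt c)}-B-17\Big).$$

*Remark 6.2.* With $\pi(0)=1/2$ and $\pi(m)=1/(2M)$, Theorem 6.1 provides this property with an absolute constant $B$ and with $\psi=O\big(\sqrt{c\log(M\sqrt c)}\big)$.

*Proof.* We may assume that $\sqrt y\ge8$, since otherwise the claimed lower bound is negative. Apply Proposition 4.1 with

$$\lambda_0=1-\frac1{\sqrt c},\quad h_0=N,\qquad\lambda_m=\frac1{M\sqrt c},\quad h_m=h=\big\lceil N\sqrt{y/c}\,\big\rceil\quad(1\le m\le M).$$

Then $y_0\le1$, $\ y_m=y$ for $m\ge1$, and $y_m/h_m\le c_mh_m/N^2$ for all $m$. Let $Q_m^K$ return $\mu$ when $K\le N-h_m$, and let it equal $q_m$ otherwise.

Take $\nu$ in the support of $\Pi_m$ and put $a=R_\nu(q_m)-c_m/N$. Then (20) holds with constant $c_m$. This is immediate for $K>N-h_m$. For $K\le N-h_m$ it follows from

$$a+\frac{c_m}K\ge\frac{c_m(N-K)}{KN}\ge\frac{c_mh_m}{N^2}\ge H(\nu,\mu).$$

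Hence $R_\nu(\hat q)\le R_\nu(q_m)+\psi_m/N$. Insert this in (10) and multiply by $N$. Since $\varphi(y_0)\ge-9$, we obtain

$$B+\frac\psi{\sqrt c}\ge-9+\frac{N}{h\sqrt c}\,\varphi(y).$$

As $c\le N^2$, we have $h\sqrt c\le N(1+\sqrt y)$. The inequality $\log(2+y)\le1+\sqrt y$ gives $\varphi(y)\ge(\sqrt y-8)(1+\sqrt y)\ge0$. Therefore $\psi/\sqrt c\ge\sqrt y-B-17$. ∎

## 7. Conclusion

The split of the sample does not have to be chosen before the model. One nested mixture competes with all estimators at all training sizes, with leading constant one and with no assumption on the estimators beyond domination. The nested Kraft inequality describes the possible penalties, exactly in the stationary setting of Theorem 5.1, and up to $O(h_j^{-1}\log(2+h_jr_j))$ for independent or exchangeable samples.

Two questions remain open. We have not determined the exact second order term for independent samples. Also, all our bounds concern the mean risk, as (1) does, and we do not know their high probability counterparts.
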